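\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\st}{\tau_{\mathsf{stem}}}
\newcommand{\lo}{\tau_{\mathsf{loop}}}
\newcommand{\Est}{E_{\mathsf{stem}}}
\newcommand{\Elo}{E_{\mathsf{loop}}}
\newcommand{\Cst}{C_{\mathsf{stem}}}
\newcommand{\Clo}{C_{\mathsf{loop}}}
\newcommand{\NT}{\mathcal{N}}
\DeclareMathOperator{\adj}{adj}

\title{Relative Completeness for Linear Lasso Programs over the Reals
with Arbitrary Polyhedral Supporting Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
This work concerns constraint-based termination proofs for linear lasso
programs over the reals, whose stem and loop are conjunctions of non-strict
linear inequalities with rational coefficients. The or-to-plus method of
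Heizmann, Hoenicke, Leike and Podelski is complete for linear ranking functions
supported by a single non-decreasing inequality. We remove both restrictions on
the invariant. Given $k$, our method proves termination whenever a linear
ranking function is supported by an inductive conjunction of $k$ non-strict
linear inequalities. One linear program suffices if the invariant has a matrix
of Farkas multipliers with spectral radius at most~$1$. In general, the method
solves a sequence of systems that are linear except for one scalar unknown.
A variant needs no bound $k$ and still halts on every input. The termination
proofs that we compute need not be linear ranking functions. Unless
$\mathrm{P}=\mathrm{NP}$, a polynomial-time method cannot avoid this, and cannot
go beyond spectral radius~$1$. For each fixed $k\ge1$, the existence of a linear
ranking function supported by $k$ inequalities is NP-complete.
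\end{abstract}

\section{Introduction}

A proof of termination usually has two parts: a quantity that decreases, and an
invariant that explains why it does. Work on such proofs for linear programs
asks which of them can be synthesized by constraint solving, at what cost, and
where decidability ends; see the survey~\cite{BGOW}. We address these questions
for \emph{lasso programs}, in which a stem is executed once and a loop is then
repeated. Stem and loop are conjunctions of non-strict linear inequalities with
rational coefficients, and the variables range over the reals.

Without a stem, linear programming finds linear ranking functions~\cite{PR} and
multiphase ranking functions of a given depth~\cite{LH,BG}. With a stem, one
also needs a supporting invariant. Write it as $S(\vec x)\ge0$, where $S$ is a
vector of $k$ affine functions. By Farkas' Lemma, the loop preserves the
invariant iff it implies
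\[
S(\vec x')\ \ge\ M\cdot S(\vec x)
\]
for a non-negative $k\times k$ matrix $M$, which we call a \emph{multiplier}.
The methods of \cite{CSS,BMS,Leike,LH} treat both $M$ and $S$ as unknowns. They
need a bound on $k$, and they solve non-linear constraints in which $M$ alone
has $k^2$ entries. Heizmann, Hoenicke, Leike and Podelski~\cite{HHLP} obtain
linear constraints with their \emph{or-to-plus method}. Their completeness
theorem covers one non-decreasing inequality, which is the case $k=1$, $M=(1)$.
The invariant in Figure~\ref{fig:swap} is not of this form.

\begin{figure}[t]
\begin{center}
\begin{minipage}{4.8cm}
\begin{verbatim}
assume y >= 1 && u >= 1;
while( x >= 0 ) {
    x := x - y;
    (y, u) := (u, y);
}
\end{verbatim}
\end{minipage}
\begin{minipage}{6cm}
\[
S=\begin{pmatrix}y-1\\u-1\end{pmatrix},\qquad
M=\begin{pmatrix}0&1\\1&0\end{pmatrix}
\]
\end{minipage}
\end{center}
\caption{The program $P_{\mathsf{swap}}$. The invariant $S\ge0$ supports the
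ranking function $x$. Neither of its two conjuncts is inductive alone.}
\label{fig:swap}
\end{figure}

We extend that completeness theorem to all $k$ and all $M$. Suppose that a
program has a linear ranking function supported by $k$ inequalities with
multiplier $M$.
\begin{itemize}
\item If $M$ has spectral radius at most $1$, then one linear program, of size
polynomial in $k$ and the program, proves termination
(Theorem~\ref{thm:main}(a)).
\item For arbitrary $M$, polynomially many linear systems suffice once the real
eigenvalues of $M$ above $1$ are known. If they are not known, each system has a
single non-linear unknown (Theorem~\ref{thm:main}(b)).
\item The number $k$ need not be known either. One sound algorithm, which halts
on every input, proves termination of all these programs
(Theorem~\ref{thm:unbounded}).
\end{itemize}
These results also hold for nested ranking functions, with the depth as a
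second parameter. Completeness here means that termination is proved whenever an
argument of the given form exists. The proof that we compute may have a different
form, and we do not decide whether an argument of the given form exists.

Our starting point is to replace $M$ by a scalar $\rho+z$, where $z$ is an
indeterminate. If $\rho$ is at least the spectral radius of $M$, the adjugate of
$(\rho+z)I-M$ has non-negative coefficients. We may therefore multiply
inequalities by it, and this eliminates $M$ from the constraints.

Unless $\mathrm{P}=\mathrm{NP}$, our polynomial-time result is optimal in three
respects (Theorem~\ref{thm:lower}). The threshold $1$ cannot be raised, the
output cannot be required to be a linear ranking function, and the running time
cannot be polynomial in the program alone. Ben-Amram~\cite[Sect.~7]{BA},
pointing to the restriction in~\cite{HHLP}, asked whether linear ranking becomes
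tractable when the invariant has a fixed number of conjuncts. Over the reals we
show that it is NP-complete for every fixed number $k\ge1$
(Corollary~\ref{cor:np}).

Recent work has settled termination without a stem. Karimov, Ouaknine and
Worrell~\cite{KOW} prove it decidable over the reals. Zhao, Zhao and
Gan~\cite{ZZG} prove it coNP-complete, crediting independent upper bounds to
Wang and Tan. These procedures do not help with $P_{\mathsf{swap}}$, whose loop
alone does not terminate. With initial states one meets undecidability, both for
linear ranking of the reachable transitions~\cite[Thm.~56]{ZZG} and, in programs
with general control flow, for the existence of polyhedral safety
invariants~\cite{Mon}. Companion notes announced in~\cite{ZZG}, which we have
not consulted, treat the decision problem for the existence of a supporting
polyhedral invariant.

\section{Preliminaries: Linear Arithmetic and Polynomials}

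For an affine function $h$ on $\R^n$ we abbreviate $h(\vec x)$ by $h$ and
$h(\vec x')$ by $h'$. We write $\tau\models\varphi$ if all pairs
$(\vec x,\vec x')$ in the relation $\tau$ satisfy $\varphi$. Inequalities between
vectors are read entrywise.

We use polynomials in $z$ whose coefficients are numbers, vectors, matrices or
affine functions. The notation $H\succeq G$ means that every coefficient of $H-G$
is non-negative. The \emph{order} of a non-zero polynomial is the least exponent
that occurs in it.

\paragraph{Farkas' Lemma~\cite{Sch}.}
Let $g_1,\dots,g_q$ be affine functions on an affine space, one of them the
constant $1$. If the polyhedron $\bigwedge_i g_i\ge0$ is non-empty, then every
affine function that is non-negative on it equals $\sum_i\lambda_ig_i$ for some
$\lambda_i\ge0$. If the polyhedron is empty, then the constant $-1$ has such a
representation.

\paragraph{Non-negative Matrices~\cite{BP}.}
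Let $M\ge0$ be a square matrix and $r(M)$ its spectral radius. By the
Perron--Frobenius theorem, $Mv=r(M)\,v$ for some $v\ge0$, $v\ne0$. Every principal
submatrix of $M$ has spectral radius at most $r(M)$.

\section{Lasso Programs and Termination Arguments}

\begin{definition}[Linear Lasso Program]
A \emph{linear lasso program} $P=(\st,\lo)$ consists of two relations on $\R^n$,
\[
\st\equiv\bigwedge_{i\in\Cst}g_i(\vec x,\vec x')\ge0,\qquad
\lo\equiv\bigwedge_{i\in\Clo}g_i(\vec x,\vec x')\ge0,
\]
where the $g_i$ are affine with rational coefficients. A \emph{run} of a relation
is a sequence $\vec x_0,\vec x_1,\dots$ whose consecutive pairs lie in the
relation. An \emph{execution} of $P$ is a step $(\vec x_{-1},\vec x_0)\in\st$
followed by a run of $\lo$ from $\vec x_0$. The program \emph{terminates} if all
its executions are finite.
\end{definition}

Let $C$ be the disjoint union of the finite sets $\Cst$ and $\Clo$. We assume that
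both contain the trivial constraint $1\ge0$. As in~\cite{HHLP}, we assume that
the input program can execute its loop at least once. This is checked by linear
programming, and a program that fails the check terminates.

\paragraph{Invariant and Multiplier.}
A column $S$ of $k$ affine functions with real coefficients is an
\emph{inductive invariant of size $k$} if $\st\models S'\ge0$ and
$\lo\land S\ge0\models S'\ge0$. A \emph{multiplier} of $S$ is a matrix $M\ge0$
with $\lo\models S'\ge MS$. Since $\lo\land S\ge0$ is satisfiable, Farkas' Lemma
shows that a multiplier exists.

\begin{definition}[Termination Argument]
Let $k,d\ge1$. A \emph{$(k,d)$-argument} for $P$ consists of an inductive
invariant $S$ of size $k$ and affine functions $f_1,\dots,f_d$ such that
$\lo\land S\ge0$ implies
\begin{equation}\label{eq:nested}
f_1'\le f_1-1,\qquad f_j'\le f_j+f_{j-1}\quad(2\le j\le d),\qquad f_d\ge0.
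\end{equation}
\end{definition}

A $(k,1)$-argument is a linear ranking function with a supporting invariant of
size $k$. For general $d$, the conditions are satisfied by the nested ranking
functions of~\cite{LH}. Multiphase and lexicographic linear ranking functions of
a rational transition polyhedron can be made nested without increasing their
depth~\cite[Thms.~3.4 and~4.4]{BG}. Appending zero functions increases $k$ or $d$.

\section{The Chain Method}

The method uses two kinds of constraints. \emph{Ranking constraints} prove
termination. \emph{Tightening constraints} prove that an inequality of the
program holds with equality on every infinite execution. Both rest on the
following notion.

\begin{definition}[Chain]
Let $\rho\ge1$. A tuple $(h_0,\dots,h_e)$ of affine functions is a
\emph{$\rho$-chain} for a relation $\tau$ if, with $h_{-1}=0$,
\[
\tau\models h_j'\le\rho h_j+h_{j-1}\quad(0\le j\le e),\qquad\tau\models h_e\ge0.
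\]
For $H=\sum_jh_jz^j$, these conditions say $\tau\models(\rho+z)H-H'\succeq0$.
\end{definition}

We identify a chain with its polynomial $H$, so zeros may be appended to it.
Condition~\eqref{eq:nested} says that $(-1,f_1,\dots,f_d)$ is a $1$-chain.
The inequalities for $e=1$ and general $\rho$ also underlie the ranking by
ratios of affine functions in~\cite{KOW}.

\begin{lemma}\label{lem:chain}
If $(h_0,\dots,h_e)$ is a $\rho$-chain for $\tau$ and $\vec x_0$ starts an
infinite run of $\tau$, then $h_0(\vec x_0)\ge0$.
\end{lemma}
\begin{proof}
Induction on $t$ gives
$h_j(\vec x_t)\le\sum_{l=0}^j\binom tl\rho^{t-l}h_{j-l}(\vec x_0)$ for all $j$.
Since $h_e(\vec x_t)\ge0$, the polynomial
$\sum_{l=0}^e\binom tl\rho^{-l}h_{e-l}(\vec x_0)$ in $t$ is non-negative at all
natural numbers. Its coefficient of $t^e$ is $h_0(\vec x_0)/(e!\,\rho^e)$. \qed
\end{proof}

\subsubsection{The ranking constraints $\Phi(m,e)$.}
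The unknowns are affine functions $s_1,\dots,s_m$ and $f_1,\dots,f_e$. We put
$s_0=0$ and $f_0=-1-s_m$.
\begin{align*}
\st&\models s_j'\ge0&&(1\le j\le m)\\
\lo&\models s_j'\ge s_j+s_{j-1}&&(1\le j\le m)\\
\lo&\models f_j'\le f_j+f_{j-1}&&(1\le j\le e)\\
\lo&\models f_e\ge0
\end{align*}
The system $\Phi(1,1)$ consists of the or-to-plus constraints of~\cite{HHLP},
with the decrease scaled to $1$.

A solution proves termination. Indeed, by induction all $s_j$ are non-negative
at the states $\vec x_0,\vec x_1,\dots$ of an execution. Moreover,
$(-1,f_1,\dots,f_e)$ is a $1$-chain for $\lo\land s_m\ge0$, so this relation has
no infinite run by Lemma~\ref{lem:chain}.

\subsubsection{The tightening constraints $\Psi(i,\rho,e)$.}
Let $i\in C$ and $\rho>1$. The unknowns are affine functions $s,h_1,\dots,h_e$.
\begin{align}
&(-s,h_1,\dots,h_e)\text{ is a $\rho$-chain for }\lo\tag{$\psi_1$}\label{psi1}\\
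&\st\models s'\ge0\tag{$\psi_2$}\label{psi2}\\
&\st\models s'\ge g_i\ \text{ if }i\in\Cst,\qquad
 \lo\models s'-\rho s\ge g_i\ \text{ if }i\in\Clo\tag{$\psi_3$}\label{psi3}
\end{align}
Consider a solution and an infinite execution. Since \eqref{psi1} includes
$s'\ge\rho s$, we get $s(\vec x_t)\ge0$ for all $t\ge0$ from \eqref{psi2}.
Lemma~\ref{lem:chain} gives $s(\vec x_t)\le0$. By \eqref{psi3}, $g_i$ vanishes on
the stem step if $i\in\Cst$, and on all loop steps if $i\in\Clo$. We say that
$i$ is \emph{tight} on the execution.

\subsubsection{The tightened program $P_T$.}
For $T\subseteq C$, let $\Est$ and $\Elo$ be the affine subspaces of $\R^{2n}$
given by the equations $g_i=0$ for $i\in T\cap\Cst$ and $i\in T\cap\Clo$,
respectively. Let $L_T\subseteq\R^n$ be the least affine subspace, possibly
empty, such that
\begin{equation}\label{eq:karr}
\Est\models\vec x'\in L_T,\qquad\Elo\land\vec x\in L_T\models\vec x'\in L_T.
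\end{equation}
We define $P_T=(\st^T,\lo^T)$ by
\[
\st^T=\st\cap\Est,\qquad\lo^T=\lo\cap\Elo\cap(L_T\times\R^n).
\]
This combines facial reduction~\cite{BW} with Karr's affine invariants~\cite{Karr}.
Note that $P_\emptyset=P$. An execution of $P$ on which all $i\in T$ are tight is
an execution of $P_T$.

The space $L_T$ is computable from $P$ and $T$ in polynomial time. Let $L^0$ be
the projection of $\Est$ to $\vec x'$, and let $L^{t+1}$ be the affine hull of
$L^0$ and the $\Elo$-successors of $L^t$. This sequence increases, and $L^n=L_T$.
Each $L^t$ is a projection of a linear system built from $O(t+1)$ copies of the
given equations, so Gaussian elimination applies.

\begin{center}
\fbox{\begin{minipage}{11cm}
\textbf{The Chain Method}
\begin{description}
\item[Input:] a linear lasso program $P$, numbers $k,d\ge1$, and a set of rates
$\Lambda\subseteq(1,\infty)$
\item[Output:] `terminating' or `unknown'
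\end{description}
\begin{enumerate}
\item Set $T:=\emptyset$.
\item While $\Psi(i,\rho,k+d)$ has a solution for $P_T$ for some
$i\in C\setminus T$ and $\rho\in\Lambda$, add $i$ to $T$. Answer `terminating' as
soon as $\st^T$ or $\lo^T$ is empty.
\item Answer `terminating' if $\Phi(k,k+d)$ has a solution for $P_T$, and
`unknown' otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

Farkas' Lemma turns $\Phi$, and $\Psi$ for given $\rho$, into linear systems. For
$\Lambda=\emptyset$ the method solves one linear program. For
$\Lambda=(1,\infty)$ we treat $\rho$ as one more unknown.

The method is sound. By induction on Step~2, every $i\in T$ is tight on every
infinite execution of $P$, so $P$ terminates if $P_T$ does. Enlarging $T$ shrinks
both relations of $P_T$. Hence solvable constraints remain solvable, and the
answer does not depend on the order of the choices.

\section{Completeness of the Chain Method}

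We say that the method \emph{succeeds} if it answers `terminating'.

\begin{theorem}[Completeness]\label{thm:main}
Let the linear lasso program $P$ have a $(k,d)$-argument with invariant $S$ and
multiplier $M$. Run the chain method on $P,k,d,\Lambda$.
\begin{enumerate}
\item[(a)] Suppose that $r(M)\le1$, and let $m\ge0$ be the algebraic multiplicity
of $1$ as an eigenvalue of $M$. Then $\Phi(m,k+d-m)$ has a solution for $P$, and
the method succeeds with $\Lambda=\emptyset$.
\item[(b)] The method succeeds if $\Lambda$ contains all real eigenvalues of $M$
that exceed $1$. In particular, it succeeds with $\Lambda=(1,\infty)$.
\item[(c)] Suppose that $\lo\models\vec x'=U(\vec x)$ for a map
$U(\vec x)=A\vec x+\vec b$ that sends the polyhedron $S\ge0$ into itself. Then the
method succeeds if $\Lambda$ is non-empty and contains all real eigenvalues of $A$
that exceed $1$.
\end{enumerate}
\end{theorem}

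The completeness theorem of~\cite{HHLP} is part~(a) for $k=d=1$ and $M=(1)$. More
generally, if $d=1$ and all eigenvalues of $M$ equal $1$, then $\Phi(k,1)$ yields
a linear ranking function.

The proof needs two lemmas. The first is a classical property of M-matrices
(cf.~\cite{BP}), which we prove in the form we use.

\begin{lemma}\label{lem:adj}
If $M\ge0$ and $\rho\ge r(M)$, then $\det((\rho+z)I-M)\succeq0$ and
$\adj((\rho+z)I-M)\succeq0$.
\end{lemma}
\begin{proof}
The determinant is the product of the factors $z+\rho-\nu$ over the eigenvalues
$\nu$ of $M$. As $\mathrm{Re}(\rho-\nu)\ge0$, each real factor and each product of
two conjugate factors has non-negative coefficients.

For the adjugate $B$ we use induction on the size; for size one, $B=1$. Let
$M^{(j)}$ be $M$ without row and column $j$, so that $r(M^{(j)})\le\rho$. Then
$B_{jj}=\det((\rho+z)I-M^{(j)})\succeq0$. Let $b$ and $c$ be the $j$th columns of
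$B$ and $M$ without their $j$th entries. Since $((\rho+z)I-M)B$ is diagonal, we
have $((\rho+z)I-M^{(j)})\,b=B_{jj}\,c$. Hence
$b=\adj((\rho+z)I-M^{(j)})\,c\succeq0$. \qed
\end{proof}

Fix $d$. A \emph{certificate of size $\kappa\ge0$} for a program is a tuple
$(S,M,\gamma,R)$ with
\begin{equation}\label{eq:cert}
\st\models S'\ge0,\qquad\lo\models S'\ge MS,\qquad
\lo\models(1+z)R-R'-1-\gamma S\succeq0.
\end{equation}
Here $S$ is a column of $\kappa$ affine functions, $M\ge0$ is a
$\kappa\times\kappa$ matrix, $\gamma\succeq0$ is a row of $\kappa$ real polynomials
of degree at most $d$, and $R$ is a polynomial of degree less than $d$ whose
coefficients are affine functions.

A $(k,d)$-argument with multiplier $M$ gives a certificate of size $k$ with the
same $S$ and $M$. To see this, put $R=\sum_jf_jz^{j-1}$. By \eqref{eq:nested}, each
coefficient of $(1+z)R-R'-1$ is non-negative on $\lo\land S\ge0$. Farkas' Lemma
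supplies the corresponding coefficient of $\gamma$.

\begin{lemma}\label{lem:elim}
Let $(S,M,\gamma,R)$ be a certificate of size $\kappa$ and let
$\rho\ge\max(1,r(M))$. Let $\tilde\gamma$ and $\tilde R$ arise from $\gamma$ and
$R$ by substituting $\rho-1+z$ for $z$. Put
\[
p=\det((\rho+z)I-M),\qquad W=\tilde\gamma\adj((\rho+z)I-M),\qquad H=p\tilde R-WS,
\]
with $r(M)=0$, $p=1$ and $WS=0$ if $\kappa=0$. Then $p\succeq0$, $W\succeq0$,
$\deg H<\kappa+d$, and
\[
\lo\models(\rho+z)H-H'\succeq p.
\]
\end{lemma}
\begin{proof}
The substitution preserves non-negativity of coefficients because $\rho\ge1$.
So $p,W\succeq0$ by Lemma~\ref{lem:adj}. Both $p\tilde R$ and $W$ have degree less
than $\kappa+d$. From
\begin{equation}\label{eq:W}
W\,((\rho+z)I-M)=p\,\tilde\gamma
\end{equation}
we obtain
\[
(\rho+z)H-H'-p
=p\,\bigl((\rho+z)\tilde R-\tilde R'-1-\tilde\gamma S\bigr)+W\,(S'-MS).
\]
By \eqref{eq:cert}, both summands have non-negative coefficients on $\lo$. \qed
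\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(a) Take any certificate of size $\kappa\le k$ with $r(M)\le1$, and apply
Lemma~\ref{lem:elim} with $\rho=1$. The order of $p$ is $m\le\kappa$. Let $p_m>0$
be its coefficient of $z^m$, and write $H/p_m=\sum_jh_jz^j$. Define
\[
s_j=-h_{j-1}\quad(1\le j\le m),\qquad f_j=h_{m+j-1}\quad(1\le j\le\kappa+d-m).
\]
Since $z^m$ divides $p\tilde R$, each $s_j$ is a non-negative combination of the
entries of $S$. Thus $\st\models s_j'\ge0$. The loop constraints of
$\Phi(m,\kappa+d-m)$ are exactly the coefficients of
$((1+z)H-H')/p_m\succeq z^m$, which holds by the lemma. Prepending zeros to the
$s_j$ and appending zeros to the $f_j$ gives a solution of $\Phi(k,k+d)$.

\smallskip
(b) Let $T$ be any set such that $\st^T$ and $\lo^T$ are non-empty and
\begin{equation}\label{eq:sat}
\Psi(i,\rho,k+d)\text{ has no solution for }P_T
\quad\text{for all }i\in C\setminus T,\ \rho\in\Lambda.
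\end{equation}
We show that $\Phi(k,k+d)$ has a solution for $P_T$. Call a certificate for $P_T$
\emph{good} if all real eigenvalues of its matrix that exceed $1$ lie in
$\Lambda$. The given argument yields a good certificate of size $k$. Let
$(S,M,\gamma,R)$ now denote a good certificate of least size. If $r(M)\le1$, the
proof of~(a) applies. So assume $\rho:=r(M)>1$. Choose $v\ge0$, $v\ne0$, with
$Mv=\rho v$. Note that $\rho\in\Lambda$. We derive a contradiction in four steps.

Call an index set $J$ \emph{closed} if $i\in J$ and $M_{ij}>0$ imply $j\in J$.
In that case $M$ is block triangular. The eigenvalues of its principal
submatrices on $J$ and on the complement of $J$ are then eigenvalues of $M$.

\emph{Step 1: $\gamma v\ne0$.} The set $J=\{j\mid v_j=0\}$ is closed and omits at
least one index. If $\gamma v=0$, then $\gamma$ vanishes outside $J$, and
$(S_J,M_{JJ},\gamma_J,R)$ is a smaller good certificate. Hence $\gamma v$ is a
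non-zero polynomial with non-negative coefficients. As $\rho>1$, the constant term
of $\tilde\gamma v$ is positive.

\emph{Step 2: a chain.} Apply Lemma~\ref{lem:elim} to $P_T$ and $\rho$.
Multiplying \eqref{eq:W} by $v$ gives $z\,Wv=p\,\tilde\gamma v$. By Step~1, $W$ is
non-zero and its order $l$ is less than the order of $p$. Let $w\ge0$, $w\ne0$, be
the coefficient of $z^l$ in $W$, and put $s=wS$. Comparing coefficients of $z^l$
in \eqref{eq:W} gives $wM=\rho w$. Moreover, $H/z^l$ is a polynomial with constant
term $-s$, and it is a $\rho$-chain for $\lo^T$. After appending zeros, we thus
have a solution of \eqref{psi1} and \eqref{psi2} for $P_T$ with $e=k+d$.

\emph{Step 3: two consequences of \eqref{eq:sat}.} Put
$E=\Elo\cap(L_T\times\R^n)$.
\begin{enumerate}
\item[(i)] \emph{The affine hulls of $\st^T$ and $\lo^T$ are $\Est$ and $E$.}
No $g_i$ with $i\in\Clo\setminus T$ vanishes on all of $\lo^T$, since otherwise the
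zero functions would solve the tightening constraints for $i$. By averaging, all
these $g_i$ are positive at one point of $\lo^T$. So $\lo^T$ has an interior point
relative to $E$. The stem is treated in the same way.
\item[(ii)] \emph{We have $\st^T\models s'=0$ and $\lo^T\models s'=\rho s$.}
By Farkas' Lemma, $s'-\rho s=\sum_{i\in\Clo\setminus T}\lambda_ig_i$ on $E$ with
$\lambda_i\ge0$. (The trivial constraint is not in $T$, as $\lo^T\ne\emptyset$.)
If some $\lambda_i$ were positive, the chain of Step~2 divided by $\lambda_i$ would
solve $\Psi(i,\rho,k+d)$. The same argument applies to $s'$ on $\Est$.
\end{enumerate}

\emph{Step 4: a smaller certificate.} Let now $J=\{j\mid w_j>0\}$. This set is
non-empty, and it is closed because $wM=\rho w$. On $\st^T$ the function $s'=wS'$
is a sum of non-negative terms. So is $s'-\rho s=w(S'-MS)$ on $\lo^T$. By~(ii)
all these terms vanish, and by~(i)
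\[
\Est\models S_J'=0,\qquad E\models S_J'=M_{JJ}S_J.
\]
Therefore $L_T\cap\{S_J=0\}$ has both closure properties in \eqref{eq:karr}. By
minimality of $L_T$, we get $S_J=0$ on $L_T$, and hence $\lo^T\models S_J=0$.
Deleting the indices in $J$ from $S$, $M$ and $\gamma$ leaves a smaller good
certificate, a contradiction.

\smallskip
(c) We repeat the proof of (b), but now call a certificate good if there is an
affine subspace $V$ with
\[
U(V)\subseteq V,\quad S\circ U\ge MS\text{ on }V,\quad
\st^T\models\vec x'\in V,\quad\lo^T\models\vec x\in V.
\]
By Farkas' Lemma, the given invariant has a multiplier for which $V=\R^n$ works.
An affine function that is non-negative on $V$ is constant on $V$. So
$S\circ U-MS$ is constant on $V$.

Steps~1 and~2 carry over with the same $V$, and (i) needs only
$\Lambda\ne\emptyset$. For (ii), note that $s\circ U-\rho s$ is a non-negative
constant on $V$. If $s$ is not constant on $V$, then $\rho$ is an eigenvalue of the
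restriction of $A$ to the direction space of $V$. Then $\rho\in\Lambda$, and the
proof of (ii) applies. If $s$ is a constant $c$ on $V$, then $c\ge0$ by the stem
and $c\ge\rho c$. So $c=0$, and (ii) holds directly. In Step~4, the constant
$S_J\circ U-M_{JJ}S_J$ vanishes on $\lo^T$ and hence on $V$. Thus
$V\cap\{S_J=0\}$ shows that the smaller certificate is good. \qed
\end{proof}

\section{Examples}

For $P_{\mathsf{swap}}$ we have $R=x$, $\gamma=(1,0)$, $p=2z+z^2$ and $W=(1+z,1)$.
The proof of Theorem~\ref{thm:main}(a) gives the following solution of
$\Phi(1,2)$:
\[
s_1=\tfrac12(y+u-2),\qquad f_1=x-\tfrac12(y-1),\qquad f_2=\tfrac12x.
\]

Two programs over the reals are given in~\cite{HHLP} on which the or-to-plus method
fails. Both loops contain $x\ge0\land x'=x-y$, and both programs have the invariant
$y-1\ge0$. In $P_{\mathsf{zeno}}$ the update is $y'=(y+1)/2$, and the multiplier is
$\frac12$. In $P_{\mathsf{wild}}$ it is $y'\ge1$, and the multiplier is $0$. Here
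$\Phi(0,2)$ has the solutions $(x-2y,\,2x)$ and $(x-y,\,x)$, respectively. They do
not use the stem. By Theorem~\ref{thm:main}(a), the stem can be dispensed with
whenever $r(M)<1$.

Finally, consider the stem $y'\ge0$ with the loop
$x\ge0\land x'=x-1-y\land y'=2y$. The invariant $y\ge0$ has multiplier $2$, and
$(-y,x)$ is a $2$-chain. With $\Lambda=\{2\}$, the method adds the stem constraint
$y'\ge0$ and the update equations to $T$. Then $y=0$ on $L_T$, and $x$ is a ranking
function for $P_T$.

\section{Invariants of Unknown Size}

Running the chain method for growing $k$ and $d$ gives only a semi-algorithm. We
now treat all $k$ and $d$ at once.

\begin{theorem}\label{thm:unbounded}
There is an algorithm that halts on every linear lasso program $P$, answers
`terminating' only if $P$ terminates, and gives this answer whenever $P$ has a
$(k,d)$-argument for some $k$ and $d$.
\end{theorem}

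The following lemma captures chains of all lengths in one formula. Its gluing
step is a one-variable form of the local-global principle of Einsiedler, Mouat
and Tuncel~\cite{EMT}; see also Dong~\cite{Dong}.

\begin{lemma}\label{lem:N}
Let $\tau$ be a non-empty relation given by non-strict rational linear
inequalities. One can compute a first-order formula over the ordered field $\R$,
with rational coefficients, that defines a set $\NT\subseteq\R^n$ such that
\begin{enumerate}
\item[(1)] every state that starts an infinite run of $\tau$ lies in $\NT$, and
\item[(2)] if $H$ is a $\rho$-chain for $\tau$, for any $\rho\ge1$, then for each real
$z>0$ the affine function $H(z)$ is non-negative on $\NT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be given by $g_1,\dots,g_q\ge0$, including $1\ge0$. For non-empty
$G\subseteq\{1,\dots,q\}$, consider the identity
\[
\mu h-h'=\sum_{i\in G}\lambda_ig_i
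\]
between affine functions on $\R^{2n}$. It is a homogeneous linear system for
$\lambda$ and the coefficients of $h$, with a matrix over $\Q[\mu]$. From its
Smith normal form we compute matrices $K_G,D_G$ over $\Q[\mu]$ such that the
solutions over $\R[\mu]$ are exactly the pairs $(h,\lambda)=(K_Gc,D_Gc)$, with $c$
a vector over $\R[\mu]$.

Call $(G,\rho)$ \emph{admissible} if $\rho\ge1$ and for each real $\mu\ge\rho$
there is a real vector $c$ with $D_G(\mu)c>0$. Let $\NT$ be the set of states at
which the affine function $K_G(\rho)c_0$ is non-negative for all admissible
$(G,\rho)$ and all real $c_0$ with $D_G(\rho)c_0>0$. This is a first-order
definition.

(2) Farkas' Lemma, applied to each coefficient, gives
$(\rho+z)H-H'=\sum_i\lambda_i(z)g_i$ with $\lambda_i\succeq0$. Let
$G=\{i\mid\lambda_i\ne0\}$. If $G$ is empty, comparing leading coefficients shows
$H=0$. Otherwise, substituting $z=\mu-\rho$ gives a solution over $\R[\mu]$ whose
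$\lambda$-part is positive for all $\mu>\rho$. So for $z>0$ the pair $(G,\rho+z)$
is admissible, and $H(z)$ is one of the functions in the definition of $\NT$.

(1) Let $(G,\rho)$ be admissible, put $D(z)=D_G(\rho+z)$, and let $D(0)c_0>0$. We
construct a polynomial vector $c$ with $c(0)=c_0$ and $D(z)c(z)>0$ for all $z\ge0$.

Order the field $\R(z)$ by the sign at large $z$. Gordan's theorem holds in every
ordered field. It gives either a vector $c_\infty$ with $Dc_\infty>0$, or a non-zero
row $y\ge0$ with $yD=0$. The second case contradicts admissibility when evaluated
at a large real $z$. After multiplying by the square of a common denominator,
$c_\infty$ is a polynomial vector with $Dc_\infty>0$ on some interval
$[z_0,\infty)$, $z_0>0$.

A real solution of $D(z)c>0$ remains a solution near $z$, and the solutions for
each $z$ form a convex set. A partition of unity therefore gives a continuous
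solution on $[0,z_0+2]$ with value $c_0$ at $0$. By Weierstrass approximation, there
is a polynomial vector $c_1$ with $c_1(0)=c_0$ and $Dc_1>0$ on $[0,z_0+2]$. Put
\[
c=c_1+\Bigl(\frac z{z_0+1}\Bigr)^{N}c_\infty.
\]
On $[0,z_0]$ the second term tends to $0$ uniformly as $N$ grows. On $[z_0,z_0+2]$
both terms contribute positively to $Dc$. On $[z_0+2,\infty)$ the entries of
$Dc_\infty$ have a positive lower bound, so the second term dominates throughout
for large $N$. Thus $c$ is as required for large $N$.

By P\'olya's theorem~\cite[Sect.~2.24]{HLP}, a polynomial that is positive on
$[0,\infty)$ has non-negative coefficients after multiplication by any
sufficiently high power of $1+z$. So $(1+z)^lDc\succeq0$ for some $l$. Then
$(1+z)^lK_G(\rho+z)c(z)$ is a $\rho$-chain for $\tau$ with constant term
$K_G(\rho)c_0$. By Lemma~\ref{lem:chain}, this function is non-negative at every
state that starts an infinite run. \qed
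\end{proof}

\begin{proof}[of Theorem~\ref{thm:unbounded}]
Let $\NT_T$ be the set of Lemma~\ref{lem:N} for $\lo^T$. Run the chain method with
$\Lambda=(1,\infty)$ and two changes.
\begin{itemize}
\item Replace \eqref{psi1} by: $\lo^T\models s'\ge\rho s$, and $s\le0$ on $\NT_T$.
\item Replace the test in Step~3 by: $\st^T\models\vec x'\notin\NT_T$.
\end{itemize}
The parameters $k$ and $d$ no longer occur. Each test is a first-order sentence
over $\R$ and so is decidable by Tarski's theorem. The set $T$ grows at most $|C|$
times, so the algorithm halts. Soundness follows as before, with
Lemma~\ref{lem:N}(1) in place of Lemma~\ref{lem:chain}.

Suppose that $P$ has a $(k,d)$-argument and that Step~3 is reached with the set
$T$. Letting $z\to0$ in Lemma~\ref{lem:N}(2) shows that \eqref{psi1} implies its
replacement. Hence $T$ satisfies \eqref{eq:sat}. By the proof of
Theorem~\ref{thm:main}(b), $\Phi(k,k+d)$ has a solution for $P_T$. Then
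\[
H=(-s_1,\dots,-s_{k-1},\,-s_k-1,\,f_1,\dots,f_{k+d})
\]
is a $1$-chain for $\lo^T$. Let $(\vec x_{-1},\vec x_0)\in\st^T$. At $\vec x_0$ the
first $k-1$ entries of $H$ are at most $0$, and the $k$th is negative. So $H(z)$ is
negative at $\vec x_0$ for small $z>0$, and $\vec x_0\notin\NT_T$ by
Lemma~\ref{lem:N}(2). \qed
\end{proof}

\section{The Cost of Completeness}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $k$ and $d$ be given in unary.
\begin{enumerate}
\item[(a)] If $\Lambda$ is given as a finite list of rationals, the chain method
runs in polynomial time.
\item[(b)] For $\Lambda=(1,\infty)$, the set of inputs on which it succeeds is in NP.
\item[(c)] For fixed $k$, the set of programs with a $(k,1)$-argument is in NP.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The method solves $O(|C|^2(|\Lambda|+1))$ rational linear programs. They have
polynomial size, because each $P_T$ is computed directly from $P$ and $T$.

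For (b) and (c), consider a linear system whose entries are rational affine
functions of a fixed number of real parameters, the parameters being subject to
linear inequalities. Solvability for some value of the parameters is in NP
(for one parameter, compare~\cite{BCLL}). Indeed, bring the system into the form
$Au=b$, $u\ge0$. If it is solvable, it has a basic solution, and we guess the
corresponding non-singular square submatrix. By Cramer's rule, non-singularity and
feasibility of this basic solution are sign conditions on polynomials in the
parameters. These polynomials can be computed in polynomial time by interpolation.
For a fixed number of variables, the conditions can be decided in polynomial
time~\cite{Ren}.

For (b), guess the sequence of indices added to $T$, and verify each step in this
way with the parameter $\rho$. The final test is a linear program. For (c), a
$(k,1)$-argument exists iff \eqref{eq:cert} has a solution of size $k$ with $d=1$.
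After applying Farkas' Lemma, this is a linear system whose parameters are the
$k^2+2k$ coefficients of $M$ and $\gamma$. \qed
\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix a rational $0<\varepsilon<1$. From a 3-CNF formula $\chi$ one can compute in
polynomial time linear lasso programs $P_1,P_2,P_3$ with the following properties.
\begin{enumerate}
\item[(a)] If $\chi$ is satisfiable, $P_1$ has a $(1,1)$-argument with multiplier
in $(1,1+\varepsilon]$. Otherwise $P_1$ does not terminate.
\item[(b)] If $\chi$ is satisfiable, $P_2$ has a $(1,1)$-argument with multiplier
in $[1-\varepsilon,1)$. Otherwise $P_2$ has no linear ranking function, even on
its reachable transitions.
\item[(c)] If $\chi$ is unsatisfiable, then for some $k$ the program $P_3$ has a
$(k,1)$-argument whose multiplier is a permutation matrix. Otherwise $P_3$ does not
terminate.
\end{enumerate}
\end{theorem}

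Assume $\mathrm{P}\ne\mathrm{NP}$. By~(a), no sound polynomial-time termination
prover of any kind is complete for spectral radius at most $1+\varepsilon$, even for
$k=1$. By~(b), no sound polynomial-time method returns a linear ranking function
for all programs covered by Theorem~\ref{thm:main}(a) with $k=d=1$. By~(c), no
sound prover covers spectral radius $1$ for all $k$ in time polynomial in $P$ alone.
Part~(a) and Theorem~\ref{thm:upper}(c) also give the following.

\begin{corollary}\label{cor:np}
For each fixed $k\ge1$, it is NP-complete to decide whether a linear lasso program
over the reals has a linear ranking function supported by an inductive invariant of
size $k$, both with real coefficients.
\end{corollary}

All three reductions use a polygon that touches a parabola iff $\chi$ is
satisfiable. This device comes from the hardness proofs of Pardalos and
Vavasis~\cite{PV} and Matsui~\cite{Mat}.

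\begin{lemma}\label{lem:polygon}
Given $\chi$ and rationals $0<\alpha<\beta\le2$, one can compute in polynomial time
a system of linear inequalities whose projection to two coordinates $(a,b)$ is a
non-empty polytope $\Pi\subseteq[\alpha,\beta]\times\R$ with the following
properties. If $\chi$ is satisfiable, $\Pi$ contains a point $(\mu,\mu^2)$.
Otherwise there is $0<\eta\le1$ with $b\ge a^2+\eta$ on $\Pi$.
\end{lemma}
\begin{proof}
Take a variable $u_i\in[0,1]$ for the $i$th Boolean variable, $i\ge1$. For each
clause, require that its three literals, read as $u_i$ or $1-u_i$, sum to at
least $1$. For $i<j$ require $0\le v_{ij}\le1$ and $v_{ij}\ge u_i+u_j-1$. These
constraints are satisfiable with $u_i=\frac12$. With $c_i=6^{-i}$, put
\[
\theta=\sum_ic_iu_i,\qquad\omega=\sum_ic_i^2u_i+2\sum_{i<j}c_ic_jv_{ij}.
\]
We have $u_iu_j-v_{ij}\le\min(u_i,1-u_i)\le2u_i(1-u_i)$ and
$\sum_{j>i}c_j\le c_i/5$. Hence
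\[
\omega-\theta^2=\sum_ic_i^2u_i(1-u_i)-2\sum_{i<j}c_ic_j(u_iu_j-v_{ij})
\ \ge\ \tfrac15\sum_ic_i^2u_i(1-u_i).
\]
So $\omega\ge\theta^2$, and equality forces $u$ to be a satisfying assignment.
Conversely, a satisfying assignment with $v_{ij}=u_iu_j$ gives equality. Put
$\delta=\beta-\alpha$, $a=\alpha+\delta\theta$ and
$b=\alpha^2+2\alpha\delta\theta+\delta^2\omega$. Then
$b-a^2=\delta^2(\omega-\theta^2)$, and $\eta$ exists by compactness. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The programs have variables $x$ and $y=(y_0,y_1)$, and auxiliary variables. For an
affine term $g$, consider the condition
\begin{equation}\label{eq:star}
y_0'+a\,(y_1'-y_0)-b\,y_1\ \ge\ g\qquad\text{for all }(a,b)\in\Pi.
\end{equation}
By Farkas' Lemma, it holds iff some vector $\lambda$ satisfies a system of
polynomial size that is linear in $(\lambda,y,y',g)$. In $P_1$ and $P_2$ we make
$\lambda$ a vector of program variables. We put this system into the loop, and
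leave $\lambda'$ unconstrained in stem and loop. Each step can then choose the
multipliers needed by the next step. So we may use \eqref{eq:star} as a loop
constraint.

If $(\mu,\mu^2)\in\Pi$, then \eqref{eq:star} implies
\begin{equation}\label{eq:yes}
s'-\mu s\ge g\qquad\text{for }s=y_0+\mu y_1.
\end{equation}

If $\chi$ is unsatisfiable, we claim that there is a non-empty \emph{cycle} of
steps from $y=0$ to $y=0$, each satisfying \eqref{eq:star} with $g=1$. Choose a
natural number $N$ with $\eta N^2/16-2N\ge1$, and put
\[
q_j(z)=\binom Nj\Bigl(\bigl(j-(N-j)z\bigr)^2-Nz\Bigr)\qquad(0\le j\le N).
\]
The formula for the variance of the binomial distribution with parameter $z/(1+z)$
gives $\sum_jz^jq_j=0$. Define $Y_0=0$ and $Y_{t+1}=zY_t+q_{N-t}$ for
$0\le t\le N$. Then $Y_{N+1}=0$. Since $\deg q_j\le2$, backward induction gives
$\deg Y_t\le1$. Read $Y_t=y_0+y_1z$ as the value of $y$ at time $t$. For the step at
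time $t$ and $j=N-t$, we then have $q_j=y_0'+(y_1'-y_0)z-y_1z^2$. So the left side of
\eqref{eq:star} equals
\[
\binom Nj\Bigl(\bigl(j-(N-j)a\bigr)^2+(N-j)^2(b-a^2)-Na\Bigr).
\]
If $N-j\ge N/4$, the second term in the bracket is at least $\eta N^2/16$.
Otherwise $j-(N-j)a\ge N/4$, and the first term is at least $N^2/16$. In both cases
the value is at least $1$, which proves the claim.

\smallskip
(a) Take $[\alpha,\beta]=[1+\varepsilon/2,1+\varepsilon]$. The stem of $P_1$ is
$y'=0$, and its loop is
\[
x\ge y_0,\quad x\ge y_0+2y_1,\quad x'\ge x-1,\quad
\text{\eqref{eq:star} with }g=x'-x+1.
\]
Let $\chi$ be satisfiable. Since $g\ge0$, \eqref{eq:yes} shows that $s$ is an
inductive invariant with multiplier $\mu$. The function $f=x-s$ is non-negative on
the loop because $0\le\mu\le2$. Moreover, $f-f'\ge1+(\mu-1)s\ge1$ when $s\ge0$. If
$\chi$ is unsatisfiable, repeat the cycle forever with a large constant value of $x$.

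\smallskip
(b) Take $[\alpha,\beta]=[1-\varepsilon,1-\varepsilon/2]$. The stem of $P_2$ is
$y'=0$, and its loop is
\[
x\ge0,\quad x'\le x-1-y_0,\quad x'\le x-1-y_0-y_1,\quad
\text{\eqref{eq:star} with }g=0.
\]
If $\chi$ is satisfiable, $s$ is again an inductive invariant with multiplier $\mu$.
It supports the ranking function $x$, since $0\le\mu\le1$ gives $x-x'\ge1+s$.

Let $\chi$ be unsatisfiable, and suppose that an affine $f$ satisfies $f\ge0$ and
$f'\le f-1$ on all reachable loop transitions. As $\lambda'$ is unconstrained, $f$
does not depend on $\lambda$. A step is possible from every $(x,y)$ with $x\ge0$, by
taking $y_0'$ large. From the initial values $(x,y)=(1,0)$ the loop can move to
$(0,y)$ for every $y\ge0$. So $0\le f(0,y)\le f(1,0)-1$ for all $y\ge0$, and $f$
depends on $x$ only. Now follow the cycle from a large $x$, but lower $y_0'$ by $1$
in its last step. This reaches $y=(-1,0)$ with $x\ge0$. The next step may have
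$x'=x$, and then $f$ does not decrease.

\smallskip
(c) Take $[\alpha,\beta]=[1,2]$. The loop of $P_3$ is
\[
x'=x-1,\quad y_0\ge1,\quad y_0'=y_1,\quad(y_1,y_1')\in y_0\cdot\Pi.
\]
The last condition is the system for $\Pi$ with its constant terms multiplied by
$y_0$, and with primed program variables as its auxiliary variables. The stem
requires $y_0'=1$ and $1\le y_1'\le2$, and sets all other variables to $0$. If
$(\mu,\mu^2)\in\Pi$, then $y=(\mu^t,\mu^{t+1})$ gives an infinite execution.

Let $\chi$ be unsatisfiable. Before each step the ratio $a=y_1/y_0$ lies in
$[1,2]$, and the step changes it to $b/a\ge a+\eta/2$. So for some $k$ the loop has
no run with $k$ steps. By Farkas' Lemma there are affine functions
$\ell_0,\dots,\ell_{k-1}$, non-negative on the loop, with
$\sum_j\ell_j(\vec x_j,\vec x_{j+1})=-1$ identically. By this identity, the sum of
the first $j$ terms depends only on $\vec x_j$; call it $h_j(\vec x_j)$. Then
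$h_0=0$, $h_k=-1$ and $\lo\models h_{j+1}'\ge h_j$. Put
\[
s_j=k\,h_j+x+j+c\qquad(0\le j\le k),
\]
where $c$ is so large that all $s_j$ are non-negative on the bounded set of states
produced by the stem. Then $s_k=s_0$ and $\lo\models s_{j+1}'\ge s_j$. Thus
$(s_0,\dots,s_{k-1})$ is an inductive invariant whose multiplier is a cyclic
permutation matrix. It supports the ranking function $s_0=x+c$. \qed
\end{proof}

\section{Conclusion}

For linear lasso programs over the reals, we have extended the completeness theorem
of the or-to-plus method from one non-decreasing inequality to all polyhedral
inductive invariants. Of the multiplier matrix, a termination proof needs only a
bound on its size and its real eigenvalues above $1$. When there are no such
eigenvalues, one linear program suffices. When neither piece of information is
available, an algorithm that always halts still proves termination.

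The methods remain sound for integer variables, since integer executions are real
executions. We claim no completeness for arguments that are valid only over the
integers, and we have not implemented the methods. It remains to determine the
complexity of the algorithm of Theorem~\ref{thm:unbounded}, and whether its
guarantee extends to convex invariants that are not polyhedra.

\end{document}
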